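# A Multilevel Variance Reduced Method and the Critical Dimension of Non-convex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For an average of $n$ smooth non-convex functions, SPIDER finds a point with $\|\nabla f(x)\|^2\le\epsilon$ in $\mathcal O(T)$ passes over the data, where $T=L\triangle_f/(\sqrt n\,\epsilon)\ge1$. We determine the dimensions $d$ in which this rate can be improved by a power of $T$: they are exactly $d\le5$. For $d\le5$ we give a multilevel variance reduced method that needs $\tilde{\mathcal O}(T^{1-w})$ passes, with a constant $w>0$, for all $n$ and $T$. For $d\ge6$ we prove that every randomized algorithm needs $\tilde\Omega(T)$ passes, even if each component is $L$-smooth. In the plane the complexity is $\tilde\Theta(n^{3/4}\sqrt{L\triangle_f/\epsilon})$ component evaluations. The method rests on an estimator that approximates the objective on a whole four-dimensional cube at about the price of one full gradient. Under bounded variance it also improves the rate $\epsilon^{-3/2}$ for every $d\le5$.

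## 1 Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^d}f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

whose components are smooth and need not be convex. Cost is measured with the following oracle.

**Definition 1.1** ([2]). One call to the incremental first-order oracle (IFO) reveals $f_i(x)$ and $\nabla f_i(x)$ for a pair $(i,x)$ chosen by the algorithm.

To reach $\|\nabla f\|^2\le\epsilon$, gradient descent (GD) uses $\mathcal O(n/\epsilon)$ calls, and SGD uses $\mathcal O(1/\epsilon^2)$ calls under bounded variance [3]. SVRG [4, 5] and SCSG [6] lowered these costs to $\mathcal O(n+n^{2/3}/\epsilon)$ and $\mathcal O(\epsilon^{-5/3})$. SPIDER [7] and PAGE [8] reached $\mathcal O(n+n^{1/2}/\epsilon)$ and $\mathcal O(\epsilon^{-3/2})$. Bi and Gunn [1] asked whether SPIDER can be beaten, in either regime, when every component is smooth.

When the dimension may grow with the other parameters, Peng, Tang and Jia [9] showed that $n^{1/2}/\epsilon$ cannot be improved. They left lower bounds in fixed dimension open. The lower bound $\epsilon^{-3/2}$ under mean-squared smoothness [10] also uses growing dimension.

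Fixed dimension has been studied mainly for $n=1$, starting with Vavasis [11]. Dimensions one and two are understood [12, 13, 14]. Two recent preprints show that GD is optimal for $d\ge7$ [15], and optimal up to logarithms for $d\ge6$ [16]. The latter also gives upper and lower exponents for $3\le d\le5$.

Three obstacles separate these results from finite sums. First, the known low-dimensional methods scan many distant points, while SPIDER reduces variance only along a path. Paying $n$ calls per point is worse than SPIDER unless $1/\epsilon$ is large compared with $n$. Second, one pass of SPIDER covers $\sqrt n$ gradient steps. On that scale $f$ is rough, so a method for smooth functions cannot simply be rescaled. Third, a lower bound for exact queries need not survive multiplication by $n$. An algorithm may spread weak queries over many places, and the corresponding composition principle is false in general [17].

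Our contributions are as follows, and Table 1 compares the rates.

- We give a method that beats SPIDER by a power of $T$ in every dimension $d\le5$, for all $n$.
- We prove that SPIDER is optimal up to logarithms in every dimension $d\ge6$, for all $n$. This answers the fixed-dimension question of [9] in the smallest possible dimension.
- We determine the complexity in the plane up to logarithms.
- Under bounded variance, we improve the rate $\epsilon^{-3/2}$ for $d\le5$.

**Table 1.** IFO calls for $L=\triangle_f=1$ and $\epsilon\le n^{-1/2}$, without logarithmic factors.

| Algorithm | Dimension | IFO calls | Matching lower bound |
|---|---|---|---|
| GD | any | $n/\epsilon$ | |
| SVRG, SCSG | any | $n^{2/3}/\epsilon$ | |
| Trapping with full passes [13] | $2$ | $n/\epsilon^{1/2}$ | |
| SPIDER, PAGE | any | $n^{1/2}/\epsilon$ | growing $d$ [9]; **all $d\ge6$, this paper** |
| **This paper** | $2$ | $n^{3/4}/\epsilon^{1/2}$ | **this paper** |
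| **This paper** | $3$ | $n^{13/22}/\epsilon^{9/11}$ | |
| **This paper** | $4$ | $n^{8/15}/\epsilon^{14/15}$ | |
| **This paper** | $5$ | $n^{(1+w)/2}/\epsilon^{1-w}$, some $w>0$ | |

We claim nothing new for $n=1$. The proofs are self-contained, but several ideas are borrowed. Our estimator is a form of multilevel Monte Carlo for parametric integration [18]. Trapping comes from [12, 13], sampling before local search from Aldous [19], and the order on points from Ekeland [20]. The lower bound uses weak signals spread over all components [9], an adversary argument in the spirit of Aaronson [21], and unpredictable paths [22, 23], which were brought to this problem in [12].

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean.

**Definition 2.1.** A function is $L$-smooth if its gradient is $L$-Lipschitz. An instance of (1) has $L$-smooth components and $f(0)-\inf f\le\triangle_f$.

**Definition 2.2.** A point is $\epsilon$-accurate if $\|\nabla f(x)\|^2\le\epsilon$. The complexity is the least $N$ such that some randomized algorithm, making at most $N$ IFO calls, returns such a point with probability at least $2/3$ on every instance.

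By rescaling, the complexity depends only on $d$, $n$ and

$$T=\frac{L\triangle_f}{\sqrt n\,\epsilon}.$$

We write it as $C_d(n,T)$. It is nondecreasing in $d$ and $T$. We assume $T\ge1$, so that SPIDER gives $C_d(n,T)=\mathcal O(nT)$.

A *pass* is $n$ calls. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of $\log(2nT)$, and $C$ is a constant that may change from line to line. "With high probability" means that the failure probability is at most $(nT)^{-c}$, for a constant $c$ of our choice.

For the upper bounds, replace $f_i(x)$ by $f_i(ax)/b$, where $a=\sqrt{n\epsilon}/(5L)$ and $b=a\sqrt\epsilon/5$. After enlarging $T$ by a constant factor to a large power of two, we may assume:

$$\text{each }f_i\text{ is }\sqrt n\text{-smooth},\qquad f(0)-\inf f\le T,\qquad\text{the goal is }\|\nabla f(x)\|\le5.\tag{2}$$

## 3 Multilevel variance reduction with combined walks and probes

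Sections 3.1–3.3 assume (2) and $d\le5$. Proofs that are not given here are in the appendix.

### 3.1 Two estimators on one-epoch analysis

The first estimator is one epoch of SPIDER [7], which we call a *walk*.

**Lemma 3.1.** *From any point, a walk uses $\tilde{\mathcal O}(1)$ passes. With high probability it either returns a point with $\|\nabla f\|\le5$, or follows a path of length $1$ along which $f$ decreases at rate at least $2$.*

The second estimator works on a whole cube.

**Theorem 3.2.** *Consider an axis-parallel cube of side $R$ and dimension at most four. With $\tilde{\mathcal O}(1)$ passes one can construct $\hat f$ such that, with high probability, $|\hat f-f|\le R^2/2$ everywhere on the cube.*

Halving the mesh of a grid divides the variance of the interpolation corrections by $16$, and multiplies the number of nodes by at most $2^4$. So every mesh costs about one pass. A descending path enters a cube through a facet, which makes the theorem useful up to $d=5$.

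Define the *excess* of $y$ at $x$ by

$$e_x(y)=f(y)+\|y-x\|-f(x).$$

A cube containing $x$ is a *trap* for $x$ if $e_x>0$ on its boundary.

**Lemma 3.3.** *Given $x$ and a trap of side $R=\mathcal O(T)$, one can find a point with $\|\nabla f\|\le5$ in $\tilde{\mathcal O}(1+R^{(d-1)/2})$ passes, with high probability.*

The cube $[-2T,2T]^d$ is a trap for $0$. This gives $\tilde{\mathcal O}(1)$ passes for $d=1$ and $\tilde{\mathcal O}(\sqrt T)$ passes for $d=2$. For $d\ge3$ we must first find a smaller trap.

### 3.2 The method in dimensions three to five

The method keeps a current point $x$, initially $0$. If a walk ever returns a point, the method outputs it and stops.

All side lengths are rounded to powers of two, which affects only constants. A *cell of level $H\ge1$* is a closed dyadic cube of side $\sqrt H$. Cells of the same level are *neighbors* if they intersect. A *box* $B$ is a half-open dyadic cube, and $B^+$ is the closed concentric cube of three times its side.

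To *probe* a cell $Q$ of level $H$, apply Theorem 3.2 to its facets and find $y_Q\in\partial Q$ with

$$f(y_Q)\le\min_{\partial Q}f+H.$$

Evaluate $f(y_Q)$ with one pass, and move to $y_Q$ if $e_x(y_Q)<0$. Results are stored, so repeated probes are free. We call $Q$ *live at $x$* if $e_x(y_Q)<4H$.

Descending paths can cross only live cells. The method therefore reduces the volume of live cells until breadth-first search through them becomes cheap. A schedule organizes this reduction.

**Definition 3.4.** A *schedule with saving $w>0$* is a binary tree of constant size. Each node, called a *stage*, carries a level $H$, a box side $\ell$ and a volume $V$. These are fixed positive powers of $T$, with $\sqrt H\le\ell\le T$, subject to three rules.

1. The root has $H=T^{1-w}$ and $V=T^{d-1+w}$.
2. An internal stage has $V\ge T^{1+w}\ell^{d-2}$ and an additional side $\ell'\le\ell$. Its two children have box sides at most $\ell'$, and
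$$(H_0,V_0)=(H,\;T^{1+w}\ell^{d-2}),\qquad(H_1,V_1)=(\ell T^{-w},\;V(\ell'/\ell)^{d-1}).$$
3. A leaf has $V\le T^{1-w}H^{d/2}$ and $\delta:=H^{d/(d+2)}\le\ell T^{-w}$.

A *pair* consists of a stage and a box $B$ of its side $\ell$. The method runs in rounds. A pair is *active* in a round if two conditions hold:

- the round starts in $B$;
- the stage is the root, or the parent stage has finished Algorithm 1 in the box containing $B$.

The *anchor* of a pair is the starting point of its first active round.

**Algorithm 1: survey, for an internal pair.** Put $q=\lceil H_1\rceil$ and $m=\lceil T\ell^{d-1}/V\rceil$. Each probe counts as one step.

1. Repeat the following trial $q$ times. Probe a uniformly random level-$H$ cell $Q\subset B^+$. If $Q$ is live at the anchor, then for each box $b\subset B$ of side $\ell'$ with $Q\subset b^+$, probe $m$ independent uniform level-$H_1$ cells of $b^+$.
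2. Take $8H_1$ idle steps, and finish.

**Algorithm 2: escape, for a leaf pair.** Let $\bar x\in B$ be the current point. Stop as soon as the moves made in this escape have total length at least $\ell$, completing any walk in progress.

1. Grow a set $D$ of level-$H$ cells of $B^+$. Start from a cell containing $\bar x$, and keep adding neighbors that are live at $\bar x$. When a cell joins for the first time in the history of this pair, probe it, its neighbors in $B^+$, and one uniform level-$\delta$ cell inside it. Abort the escape after $\delta$ such first-time joins.
2. Take $8\delta$ walks, ending at $x'$.
3. Grow a set $D'$ of level-$\delta$ cells contained in $\bigcup D$. Start from a cell containing $x'$. Probe all members and their neighbors in $\bigcup D$, and keep adding the neighbors that are live at $x'$.
4. Take $4\delta$ walks. Apply Lemma 3.3 to a cell of $D'$ containing the current point, and output the result.

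**Algorithm 3: the full method.** With $H=T^{1-w}$, probe $H$ independent uniform level-$H$ cells of $[-4T,4T]^d$ and take $8H$ walks. Then repeat the following round.

- If some active leaf pair has $\delta$ credits, remove them and run its escape.
- Otherwise the round is *ordinary*. Give each active leaf pair one credit, advance each active unfinished survey by one step, and take a walk.

### 3.3 Convergence analysis on all epochs

**Theorem 3.5.** *Given a schedule with saving $w$, Algorithm 3 returns a point with $\|\nabla f\|\le5$ in $\tilde{\mathcal O}(T^{1-w})$ passes, with high probability.*

**Lemma 3.6.** *Schedules exist with $w=2/11$ for $d=3$, with $w=1/15$ for $d=4$, and with some $w>0$ for $d=5$.*

*Proof.* Write $H=T^z$, $\ell=T^u$, $\ell'=T^{u'}$ and $V=T^{1+a}$. We need $0<z\le2u\le2$. The root has $(z,a)=(1-w,\,d-2+w)$. An internal stage needs $a\ge(d-2)u+w$, and its children have

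$$(z_0,a_0)=(z,\ (d-2)u+w),\qquad(z_1,a_1)=(u-w,\ a-(d-1)(u-u')).$$

A leaf needs $a\le dz/2-w$ and $dz/(d+2)\le u-w$.

For $d=3$, give the root $(u,u')=(19/22,\,37/55)$. For $d=4$, give it $(u,u')=(13/15,\,31/45)$. In each case, substitution shows that both children, with side $T^{u'}$, are leaves.

For $d=5$ we build a finite tree for $w=0$ in which every inequality involving $z$, $a$ or $w$ is strict. The same side exponents then work for small $w>0$.

Give the root $(u,u')=(0.933,\,0.833)$. Its children have $(z,a)=(1,\,2.799)$ and $(0.933,\,2.6)$. Both have $a\le2.8z$, and both may take $u=0.833z$.

Consider any stage with these two properties. If $a<2.5z$, it is a leaf. Otherwise $a>3u$, and we split it with $u'=0.7143z$.

- Child $0$, with side $T^{u'}$, is a leaf, since $a_0=2.499z$ and $5/7<0.7143$.
- Child $1$ has $z_1=0.833z$. It may take the side exponent $0.833z_1\le u'$, and
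$$\frac{a_1}{z_1}=\frac{a/z-0.4748}{0.833}\le\frac az-0.008.$$

The ratio $a/z$ therefore falls below $2.5$ after finitely many splits. ∎

### 3.4 Matching lower bounds

**Theorem 3.7.** *For all $n\ge1$ and $T\ge1$, we have $C_1(n,T)=\Omega(n)$, $C_2(n,T)=\tilde\Omega(n\sqrt T)$ and $C_6(n,T)=\tilde\Omega(nT)$.*

The theorem places no restriction on the indices, query points or output of the algorithm. Together with the upper bounds, it gives our main result.

**Corollary 3.8.** *There is a constant $w>0$ such that, for all $n\ge1$ and $T\ge1$,*

$$C_d(n,T)=\begin{cases}\tilde\Theta(n),&d=1,\\ \tilde\Theta(nT^{1/2}),&d=2,\\ \tilde{\mathcal O}(nT^{9/11}),&d=3,\\ \tilde{\mathcal O}(nT^{14/15}),&d=4,\\ \tilde{\mathcal O}(nT^{1-w}),&d=5,\\ \tilde\Theta(nT),&d\ge6.\end{cases}$$

*In particular, SPIDER can be improved by a power of $T$ if and only if $d\le5$.*

## 4 Application

The other regime in the question of [1] is that of very large $n$ and bounded variance

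$$\mathcal S^*=\sup_x\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2.$$

**Corollary 4.1.** *Fix $L$, $\triangle_f$ and a bound on $\mathcal S^*$. Uniformly in $n$, the complexity is $\tilde{\mathcal O}(\epsilon^{-1})$ for $d\le3$, $\tilde{\mathcal O}(\epsilon^{-22/15})$ for $d=4$, and $\tilde{\mathcal O}(\epsilon^{-(3-w)/2})$ for $d=5$. The hidden logarithms involve only $\epsilon$.*

All three rates improve on $\epsilon^{-3/2}$. For $d\le3$, finding a stationary point costs about as much as estimating one gradient to the target accuracy. Geometric search with stochastic gradients was also used in [24], under the Polyak–Łojasiewicz condition.

## 5 Discussion

For sums of smooth components, six is the first dimension in which the rate of SPIDER is optimal. Below six, variance can be reduced over whole facets, and this gain combines with geometric search.

Several questions remain. We do not know the exact exponents for $d=3,4,5$, and our saving for $d=5$ is very small. The hard instances do not have constant variance, so we have not located the critical dimension for the regime of Section 4. Finally, these are results on oracle complexity, and we make no claim about practical speed.

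---

## Appendix A. Technical lemmas

In Algorithm 3, imagine that the randomness for probing each cell of $[-4T,4T]^d$, at each level in use, is drawn in advance. There are polynomially many such cells, so with high probability all these probes are correct. We condition on their results. Thus $y_Q$ is defined even before $Q$ is probed. Failures of walks are added to the overall failure probability.

**Lemma A.1.**

1. *For every $y$, the excess of $y$ at the current point never decreases. Each walk raises it by at least $1$.*
2. *All moves together have length at most $T$. They visit $\mathcal O(T/\ell)$ boxes of any side $\ell\le T$.*
3. *If $e_x(z)\le0$ for some $z\in\partial Q$, then $Q$ is live at $x$.*

*Proof.* The triangle inequality gives $e_x(y)\le e_x(x')+e_{x'}(y)$. Every move from $x$ to $x'$ has $e_x(x')\le0$, and a walk has $e_x(x')\le-1$. This proves (1).

Each move lowers $f$ by at least its length, which proves (2).

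For (3), we have $e_x(y_Q)\le e_x(z)+H+\sqrt{dH}<4H$. ∎

In particular, once $Q$ has been probed, $e_x(y_Q)\ge0$ at all later times.

**Lemma A.2.** *For each level $H$ there is a fixed family $\mathcal E_H$ of $T^{\mathcal O(1)}$ sets of cells with the following property. At every moment, some $E\in\mathcal E_H$ contains no cell probed so far, and contains every cell that is live after $8H$ further walks.*

*Proof.* Take the sets $\{Q:f(y_Q)+\|y_Q-p\|<v\}$, where $p\in\mathbb Z^d$, $v\in f(0)+\mathbb Z$, and $\|p\|,|v-f(0)|\le T+3$.

At the current point $x$, choose $p$ with $\|p-x\|\le1.2$ and $v\in(f(x)-2.2,\,f(x)-1.2]$. Members of the resulting set have $e_x(y_Q)<0$, so they have not been probed. The set contains every cell with $e_x(y_Q)<-4$. A cell that is live after $8H$ more walks has $e_x(y_Q)<-4H\le-4$, by Lemma A.1. ∎

## Appendix B. One-epoch analysis

### Proof of Lemma 3.1

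Let $q=\lceil\sqrt n\rceil$ and $v_0=\nabla f(x_0)$. For $k<q$, return $x_k$ if $\|v_k\|\le4$. Otherwise put $x_{k+1}=x_k-v_k/(q\|v_k\|)$. Obtain $v_{k+1}$ by adding to $v_k$ the mean of $\nabla f_i(x_{k+1})-\nabla f_i(x_k)$ over $b=\lceil Cq\log(nT)\rceil$ fresh uniform indices.

Each sampled difference has norm at most $1$. The error $v_k-\nabla f(x_k)$ is thus a sum of at most $qb$ martingale differences of norm at most $2/b$. Azuma's inequality in each coordinate shows that, with high probability, all errors have norm at most $1$.

The gradient changes by at most $1$ along a step, so the directional derivative there is at most $-4+1+1=-2$. The cost is $n+2qb$ calls. ∎

### Proof of Theorem 3.2

Let $I_lg$ be the piecewise multilinear interpolant of $g$ on the grid of mesh $R2^{-l}$. Interpolation has nonnegative weights and reproduces affine functions. Hence $|I_lg-g|\le2\sqrt nR^24^{-l}$ whenever $g$ is $\sqrt n$-smooth. For $D_l=I_l-I_{l-1}$, this gives

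$$|D_lf_i|\le10\sqrt nR^24^{-l}.$$

Let $k$ be least with $4^k\ge8\sqrt n$. Compute $I_0f$ exactly, using at most $16$ passes. For $1\le l\le k$, estimate $D_lf$ by the mean of $D_lf_i$ over

$$b_l=\lceil Cn16^{-l}k^2\log(nT)\rceil$$

uniform indices. Let $\hat f$ be the sum of $I_0f$ and these estimates.

By Hoeffding's inequality, with high probability the $l$th estimate has error at most $R^2/(4k)$ at every node of its grid. This error is piecewise multilinear, so the bound holds everywhere. Since $|I_kf-f|\le R^2/4$, we get $|\hat f-f|\le R^2/2$.

The estimates cost at most $\sum_lb_l(2^l+1)^4=\tilde{\mathcal O}(n)$ calls, because $16^k=\mathcal O(n)$. ∎

### Proof of Lemma 3.3

We follow the trapping idea of [12, 13]. We maintain a cube $Q$ of side $R$, a point $x\in Q$ and a slope $\kappa$, initially $1$, such that

$$G(z):=f(z)+\kappa\|z-x\|>G(x)\qquad\text{for all }z\in\partial Q.\tag{3}$$

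Let $k=\mathcal O(\log(nT))$ be enough halvings to bring the diameter below $1/\sqrt n$, and put $\eta=1/(13k)$.

Cut $Q$ into $6^d$ equal cubes, and let $\Sigma$ be the union of the cuts. Divide $\Sigma$ into $(d-1)$-dimensional cubes of side at most $\sqrt{\eta R}$. Theorem 3.2 then estimates $G-G(x)$ on $\Sigma$ within $\eta R/2$, using $\tilde{\mathcal O}(1+R^{(d-1)/2})$ passes.

Let $y$ minimize this estimate if its minimum is at most $-\eta R/2$, and let $y=x$ otherwise. Then

$$G(y)\le G(x),\qquad G(y)\le\min_\Sigma G+\eta R.$$

Choose a cube $Q'\ni y$ made of $3^d$ of the small cubes, such that each facet of $Q'$ lies in $\partial Q$ or is at distance at least $R/6$ from $y$. For every $z$,

$$f(z)+\kappa\|z-y\|-f(y)\ge G(z)-G(y).$$

The right side is positive on $\partial Q$ and at least $-\eta R$ on $\Sigma$. So (3) holds for $(Q',y,\kappa+13\eta)$.

After $k$ halvings, $\kappa\le2$. By (3), $G$ has a minimizer in the interior of the final cube, and $\|\nabla f\|\le\kappa$ there. Smoothness gives $\|\nabla f(x)\|\le3$. ∎

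## Appendix C. Convergence analysis for smooth objectives

### Proof of Theorem 3.5

> *Proof sketch.* A survey divides its box into two parts. One has little live volume at the old level, and the other has little live volume at a finer level. Every ordinary round is charged to an unfinished survey or to a leaf, and each stage receives $\tilde{\mathcal O}(T^{1-w})$ charges.

For a pair with box $B$ and level $H$, let $v(B)$ be the volume of the level-$H$ cells of $B^+$ that are live at its anchor. Only $\mathcal O(T)$ pairs become active, so we may take union bounds over them.

**Step 1: the root.** With high probability, the initial probes hit every member of $\mathcal E_H$ of volume at least $CT^{d-1+w}\log(nT)$. By Lemma A.2, the live volume after initialization is $\tilde{\mathcal O}(T^{d-1+w})$.

**Step 2: one survey.** For a box $b\subset B$ of side $\ell'$, let $p_b$ be the probability that a trial picks a cell of $b^+$ that is live at the anchor. For $E\in\mathcal E_{H_1}$, let $\pi_b$ be the fraction of the level-$H_1$ cells of $b^+$ that belong to $E$.

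A cell lies in at most $3^d$ of the cubes $b^+$. Hence a trial probes a member of $E$ with probability at least $\frac12\,3^{-d}\sum_bp_b\min(1,m\pi_b)$. The trials are independent. So, with high probability, every $E$ that they miss satisfies

$$\sum_bp_b\min(1,m\pi_b)=\tilde{\mathcal O}(1/q).\tag{4}$$

Take the set $E$ that Lemma A.2 gives after the last trial. A walk follows each idle step, so $E$ contains all level-$H_1$ cells that are live in rounds after the survey finishes.

Say that $b$ has *type 1* if $p_b\ge\ell'/(\ell q)$ and $m\pi_b<1$. Otherwise it has *type 0*. We now sum over the $\mathcal O(T/\ell)$ finished surveys of the stage, counting only boxes $b$ that the method visits.

- There are $\mathcal O(T/\ell')$ visited boxes. Those with $p_b<\ell'/(\ell q)$ have total level-$H$ live volume $\mathcal O(T\ell^{d-1}/q)=\mathcal O(V_0)$ in their enlargements.
- By (4), the boxes with $m\pi_b\ge1$ contribute level-$H$ live volume $\tilde{\mathcal O}(\ell^d/q)$ per survey. The total is $\tilde{\mathcal O}(V_0)$.
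- By (4), the type 1 boxes of one survey have $\sum\pi_b=\tilde{\mathcal O}(\ell/(\ell'm))$. Their total level-$H_1$ live volume, once their surveys finish, is $\tilde{\mathcal O}(T(\ell')^{d-1}/m)=\tilde{\mathcal O}(V_1)$.

Call every root pair *relevant*. Call a pair of child $i$ relevant if its box lies in a box of type $i$. Liveness can only be lost, and enlarged boxes have bounded overlap. Therefore, at every stage, the relevant pairs that become active satisfy

$$\sum v(B)=\tilde{\mathcal O}(V).\tag{5}$$

By Chernoff's bound, a survey has $\tilde{\mathcal O}(1+qv(B)/\ell^d)$ trials with a live cell. Rule 2 of Definition 3.4 gives $m=\mathcal O(q)$. The number of steps in the survey is thus

$$\tilde{\mathcal O}\big(q+qm\,v(B)/\ell^d\big)=\tilde{\mathcal O}\big(\ell T^{-w}+T^{1-w}v(B)/V\big).\tag{6}$$

**Step 3: one escape.** Until its moves reach length $\ell$, an escape stays in the interior of $B^+$. Suppose that line 1 completes.

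A probe can move us only into a cell of $D$, or into a neighbor that is live at $\bar x$ and hence joins $D$. A walk cannot leave $\bigcup D$ either. Otherwise it would touch the boundary of a neighboring cell outside $D$, at a point $z$ with $e_{\bar x}(z)\le0$. By Lemma A.1(3), that cell would have joined $D$.

The same argument keeps the current point in $\bigcup D'$ at the end of line 3 and during line 4. After the walks of line 4, every $Q\in D'$ has $e_x(y_Q)\ge4\delta$. By Lemma A.1(3), the cell passed to Lemma 3.3 is a trap. That call costs $\tilde{\mathcal O}(\delta^{(d-1)/4})=\tilde{\mathcal O}(\delta)$ passes.

Next we bound $|D'|$. Fix $E\in\mathcal E_\delta$, and let $\pi_Q$ be the fraction of level-$\delta$ cells of $Q$ that lie in $E$. As cells $Q$ join for the first time, the process

$$\mathbf 1\{\text{no sample so far lies in }E\}\cdot\exp\Big(\sum_Q\pi_Q\Big)$$

is a supermartingale, since $(1-\pi)e^\pi\le1$. So, with high probability and at all times, every missed $E$ has $\sum_Q\pi_Q=\tilde{\mathcal O}(1)$. Applying Lemma A.2 at the end of line 1 gives

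$$|D'|=\tilde{\mathcal O}\big((H/\delta)^{d/2}\big)=\tilde{\mathcal O}(\delta).$$

Every escape therefore costs $\tilde{\mathcal O}(\delta)$ passes, which is $\tilde{\mathcal O}(1)$ per credit.

**Step 4: counting ordinary rounds.** In any ordinary round, start at the root and descend through relevant active pairs until an unfinished survey or a leaf is reached. Charge the round to that pair.

By (5), (6) and Lemma A.1(2), an internal stage receives $\tilde{\mathcal O}(T^{1-w})$ charges.

A leaf pair receives at most $\delta(1+\text{number of its escapes})$ charges. A leaf stage has $\mathcal O(T/\ell)$ pairs that become active. At most $T/\ell$ of its escapes stop because of their length, and at most one produces an output. Each aborted escape uses at least $\delta-1$ new cells that were live at the anchor of its pair. By (5), the stage receives

$$\tilde{\mathcal O}\big(\delta T/\ell+V/H^{d/2}\big)=\tilde{\mathcal O}(T^{1-w})$$

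charges.

There are constantly many stages. Each ordinary round, together with the credits it issues, costs $\tilde{\mathcal O}(1)$ passes. This proves the theorem. ∎

### Proof of Corollary 4.1

**Dimensions four and five.** Let $\hat f$ be the mean of $n'=\tilde{\mathcal O}(1/\epsilon)$ uniformly sampled components. On a ball of radius $C/\sqrt\epsilon$ about $0$, the centered differences $\nabla f_i(x)-\nabla f_i(0)$ have norm $\mathcal O(\epsilon^{-1/2})$ and variance at most $4\mathcal S^*$. Apply Bernstein's inequality on a net, and Chebyshev's inequality at $0$. With probability $0.9$, we get $\|\nabla\hat f-\nabla f\|\le\sqrt\epsilon/20$ throughout the ball.

Run Algorithm 3 on $\hat f$ with accuracy $\epsilon/4$ and gap parameter $2\triangle_f$. The analysis uses the gap only to bound the total decrease along the moves, and all queries stay in the ball.

In the units of (2), $\hat f-f$ is $\frac12$-Lipschitz on the ball. A total decrease $D$ of $\hat f$ comes with displacement at most $D$, so $f$ decreases by at least $D/2$. The doubled gap parameter is therefore valid. The cost is $\tilde{\mathcal O}(n'T^{1-w})$ with $T=\mathcal O(\epsilon^{-1/2})$.

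**Dimensions at most three.** Multiply all components by $5/\sqrt\epsilon$. The smoothness $L'$ and the gap become $\mathcal O(\epsilon^{-1/2})$, and the variance becomes $\mathcal O(1/\epsilon)$. Run the proof of Lemma 3.3 from a trap of side $\mathcal O(\epsilon^{-1/2})$ down to diameter $1/L'$. It only requires estimates of $f-f(x)$ within $\eta R/2$ on cubes of side $R$ and dimension at most two.

Use the expansion from Theorem 3.2, down to a mesh of order $\sqrt{\eta R/L'}$. The finest grid has $\tilde{\mathcal O}(1/\epsilon)$ nodes. At mesh $s$, each nodal correction is an average of differences $f_i(u)-f_i(v)$ with $\|u-v\|=\mathcal O(s)$, so it has variance $\mathcal O(s^2/\epsilon)$. The same holds for $I_0f_i-f_i(x)$ with $s=R$.

A median of means needs $\tilde{\mathcal O}(1+s^2/(R^2\epsilon))$ samples at each of $\mathcal O(R^2/s^2)$ nodes. The total is $\tilde{\mathcal O}(1/\epsilon)$. ∎

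## Appendix D. Lower bounds

> *Proof sketch.* The hard objective slopes backwards everywhere except along one hidden descending path, which lies in nested valleys. We show that its continuation is hard to predict from any of many checkpoints. We then spread the objective over $n$ noisy components, so that each checkpoint costs about one pass.

### D.1 From unpredictable functions to finite sums

Let $F$ be a random function on $\mathbb R^d$, determined by finitely many independent variables. A *checkpoint* $\tau$ consists of a subset $\mathcal F_\tau$ of these variables and a function $F^\tau$ determined by them. The function $F^\tau$ need not be continuous. We write $\mathbb P_\tau$ for probability over the remaining variables, with $\mathcal F_\tau$ fixed.

**Lemma D.1.** *Let $S$ be large, let $c_0>0$ be a constant, and let $1\le\Lambda,W\le(\log S)^C$. Suppose that every realization of $F$ is $\Lambda$-smooth and has $F(0)-\inf F\le CS$. Suppose that any two realizations differ by at most $CS$ and agree outside $[-CS,CS]^d$. Suppose that there are $M$ checkpoints such that, for every point $p$ and all values of the variables,*

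$$\sum_\tau\mathbb P_\tau\big(F(p)\ne F^\tau(p)\big)\le W,\qquad\max_\tau\mathbb P_\tau\big(\|\nabla F(p)\|<c_0\big)\le0.1.\tag{7}$$

*Then, for some constant $C'$, we have $C_d(n,T)\ge nM/(\log S)^{C'}$ whenever $T\ge S(\log(nS))^{C'}$.*

*Proof.* **A local expansion.** Fix one realization $F_0$ and put $G=F-F_0$. Let $\beta$ be the tensor product of centered cubic B-splines, and set

$$P_sG(x)=\sum_{k\in\mathbb Z^d}G(sk)\,\beta(x/s-k).$$

This operator is local, has nonnegative weights and reproduces affine functions. Hence $|P_sG|\le CS$ and $\|\nabla P_sG-\nabla G\|\le C\Lambda s$. Choose powers of two $s_0\asymp1/\Lambda$ and $s_1\asymp\sqrt S$, with $s_0$ small enough that the gradient error at scale $s_0$ is at most $c_0/3$.

Write $P_{s_0}=P_{s_1}+\sum_s(P_s-P_{2s})$, where $s$ runs over powers of two in $[s_0,s_1)$. The refinement relation for B-splines rewrites $P_{2s}G$ at scale $s$. Its coefficients are symmetric averages of nearby values of $G$, with weights $(1,6,1)/8$ or $(1,1)/2$ in each coordinate. Thus

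$$P_{s_0}G=\sum_{a=(s,k)}\theta_a\beta_a,\qquad\beta_a(x)=s^2\beta(x/s-k),\qquad|\theta_a|\le\Theta:=C\Lambda.$$

The coefficient bound follows from smoothness for $s<s_1$, and from $|G|\le CS$ for $s=s_1$.

The sum runs over a fixed set of $S^{\mathcal O(1)}$ indices. Each $\theta_a$ depends on the values of $F$ at $\mathcal O(1)$ fixed points. Each $\beta_a$ is $C$-smooth, and every point lies in the supports of $\mathcal O(\log S)$ of them.

Let $\theta_a^\tau$ be given by the same formula applied to $F^\tau-F_0$, clipped to $[-\Theta,\Theta]$. Put $w_\tau(a)=\mathbb P_\tau(\theta_a\ne\theta_a^\tau)$. By (7), $\sum_\tau w_\tau(a)\le CW$.

**The components.** Take independent standard Gaussians $g_{ia}$, with column means $\bar g_a$, and define

$$\xi_{ia}=\theta_a+\Theta\sqrt n\,(g_{ia}-\bar g_a),\qquad f_i=F_0+\sum_a\xi_{ia}\beta_a.$$

The average is exactly $f=F_0+P_{s_0}G$. Its gap is at most $CS$, and $\|\nabla f\|\le c_0/2$ implies $\|\nabla F\|<c_0$. With probability $0.99$, all components are $\sqrt n(\log(nS))^C$-smooth.

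So, for $T$ as in the statement, an algorithm with $N=C_d(n,T)$ calls finds a point with $\|\nabla F\|<c_0$ with probability at least $0.65$. Its calls can be answered by reading at most $CN\log S$ distinct entries of the table $\xi$.

**One checkpoint.** Fix $\tau$. Let $Z_\tau$ be the sum of $w_\tau(a)$ over the entries $(i,a)$ that are read. Call a read *revealing* if $\theta_a\ne\theta_a^\tau$. Halt the algorithm just before a read that would make either of the following true, checking them in this order:

- (i) $Z_\tau>n/10^4$;
- (ii) the number of revealing reads exceeds $n/10^3$.

Let $\mathbb P$ be the law of this experiment. Let $\mathbb Q$ be its law when $F$ is drawn as before but the table is built from $\theta^\tau$.

Suppose that $k$ entries of a column have been read, with sum $\varsigma$. The next entry is Gaussian, with mean $(n\theta_a-\varsigma)/(n-k)$ and variance $\Theta^2n(1-1/(n-k))$. A revealing read happens only if $k+1\le n/10^3$. It therefore adds at most $3/n$ to the Kullback–Leibler divergence between the two experiments. Other reads add nothing. By Pinsker's inequality, the total variation distance is at most $0.04$.

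Under $\mathbb Q$, given $\mathcal F_\tau$, the transcript of the unhalted algorithm is independent of $F$. So its output has $\|\nabla F\|<c_0$ with probability at most $0.1$. Also, the expected number of revealing reads before (i) is at most $n/10^4$, so (ii) occurs with probability at most $0.1$.

Under $\mathbb P$, therefore, (i) occurs with probability at least $0.65-0.24\ge0.4$. The unhalted algorithm thus has $\mathbb EZ_\tau\ge0.4n/10^4$.

Summing over $\tau$ gives $CWN\log S\ge0.4nM/10^4$. ∎

### D.2 The objective in dimension six

Write points as $(t,y)\in\mathbb R\times\mathbb R^5$, and call $t$ time. Fix a smooth nondecreasing function $\lambda$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\sigma(v)=\int_0^v\min(u_+,1)\,du,\qquad\chi_{K,r}(y)=\big(1-\operatorname{dist}(y,K)^2/r^2\big)_+^2.$$

**Scales.** Let $h_0=S$ be a large power of two, and let $h_j$ be the least power of two with $h_j\ge h_{j-1}^{3/4}$. Let $J$ be the last index with $h_J\ge h_*$, where $h_*$ is a large constant. Then $J=\mathcal O(\log\log S)$ and $h_J=\mathcal O(1)$. Define

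$$r_j=\sqrt{h_{j-1}},\qquad R_j=h_j^{4/5},\qquad\rho_j=h_j^{5/6}.$$

We have $h_j^{2/3}/2\le r_j\le h_j^{2/3}$. The construction uses the relations

$$R_j^5=h_j^4,\qquad\rho_j^4r_j\le h_j^4,\qquad r_j^5\le\rho_j^4,\qquad(h_j/R_{j-1})^5\le Ch_j/h_{j-1}.\tag{8}$$

**Blocks.** A block of level $j\ge1$ is a time interval made of eight phases, each of length $h_j$. For $j<J$, its third phase is tiled by blocks of level $j+1$, called its children. We treat $[S,2S]$ as the third phase of a root block of level $0$, with center $0$. Every level-$j$ block with $j\ge1$ starts at a multiple of $8h_j$.

Each block of level $j\ge1$ has independent uniform variables

$$X\in[-h_j,h_j]^5,\qquad U\in[-\tfrac12,\tfrac12]^4,\qquad Z\in[0,h_j/2].$$

If a block of level $j-1$ has center $c$, its $k$th child has center $c+\operatorname{fold}(X_1+\dots+X_k)$. Here $X_1,X_2,\dots$ belong to the successive children, and fold repeatedly reflects each coordinate into $[-R_{j-1}/2,R_{j-1}/2]$.

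**The path.** We define a continuous path $\gamma(t)\in\mathbb R^5$, which is $0$ for $t\le S$ and constant for $t\ge2S$. Each block also has a box $K(t)$, defined in phases 2–8.

Consider a block of level $j\ge1$ with center $c$, and omit the index $j$. Write $K(a,b)=c+[-a,a]^4\times[-b,b]$. In each phase, $\lambda$ is evaluated at the elapsed fraction of that phase. An arrow denotes linear interpolation with weight $\lambda$.

| Phase | $\gamma$ | $K$ |
|---|---|---|
| 1 | previous position $\to c$ | none |
| 2 | $c$ | $K(0,0)\to K(R,R)$ |
| 3 | given by the children, or $c$ if $j=J$ | $K(R,R)$ |
| 4 | previous position $\to c+(RU,0)$ | $K(R,R)$ |
| 5 | constant | $K(R,R)\to K(R,2r)$ |
| 6 | $c+(RU,0)\to c+(\rho U,0)$ | $K(R,2r)\to K(\rho,2r)$ |
| 7 | $c+\big(\rho U,\ r\sigma((h\lambda-Z)/r)\big)$ | $K(\rho,2r)$ |
| 8 | constant | $K(\rho,2r)$ |

The box flattens into a plate, and the path leaves the plate at a random place and time. The *exit* of the block is $c+(\rho U,\,h-Z-r/2)$.

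**Valleys.** For $1\le j\le J+1$, put $s_j=\chi_{\{\gamma(t)\},r_j}$. In a block of level $j$, put $b_j=\chi_{K(t),r_j}$. Let $\omega=1$ in phases 2–7 and $\omega=1-\lambda$ in phase 8. Define

$$\psi_j=\begin{cases}b_j&\text{in phases 2–6 of a level-}j\text{ block},\\ s_j+\omega(1-s_j)b_j&\text{in phases 7–8 of a level-}j\text{ block},\\ s_j&\text{at all other times}.\end{cases}$$

These formulas and their first derivatives agree at the junctions. At the start of phase 7, this holds because $K$ contains the support of $s_j$ with room to spare.

For large $h_*$, downward induction on $j$ gives two facts about the supports in $y$ of $\psi_j,\dots,\psi_{J+1}$ during a block of level $j$.

- They lie within $\ell_\infty$-distance $3h_j$ of the block's center. In phase 3, those of levels above $j$ lie in $K$.
- They lie in the $r_j$-neighborhood of $K(t)\cup\{\gamma(t)\}$. By (8), this neighborhood has volume at most $Ch_j^4$.

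**The objective.** Put $M_0=0$ and $M_{J+1}(t)=2\sigma(t)$. For $1\le j\le J$, put

$$M_j(t)=16h_j\sum_{k\ge0}\lambda(t/h_j-8k).$$

Then $|M_j-2t_+|\le16h_j$, and $M_j'=0$ in phases 2–8 of every level-$j$ block. The weights

$$m_j=M_j-M_{j-1}+33h_{j-1}$$

have bounded first and second derivatives, and satisfy $r_j^2\le m_j\le Cr_j^2$ for $t\le3S$. Their sum is $2\sigma(t)$ plus a positive constant. With $\vartheta(t)=1-\lambda(t/S-2)$, define

$$F(t,y)=-t+\Phi(t,y)+\sum_{j=1}^{J+1}m_j(t)\big(1-\vartheta(t)\psi_j(t,y)\big),\qquad\Phi=\sum_l\sigma\big(|y_l|-\sigma(t-1)\big).\tag{9}$$

The path and the edges of all boxes move at speed at most $C$. Whenever one of them enters the formula for $\psi_j$, its acceleration is at most $C/r_j$. So the gradient of $\psi_j$ is bounded by $C/r_j$ and is $C/r_j^2$-Lipschitz. Hence $F$ is $C(J+1)$-smooth.

We also have $F(0)=0$ and $F\ge-3S$. Any two realizations differ by at most $CS$ and agree outside $[-CS,CS]^6$.

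**Lemma D.2.** *For suitable constants $h_*$ and $c_0>0$, the inequality $\|\nabla F(t,y)\|<c_0$ implies $t\ge2S$ and $\|y-\gamma(2S)\|\le r_1$.*

*Proof.* Suppose that $\|\nabla F\|<c_0$, and put $\delta=\|y-\gamma(t)\|$. The constants $C$ in this proof do not depend on $h_*$.

If $t\ge2S$ and $\delta>r_1$, then locally $F=t+\Phi+\text{const}$. Since $|\partial_t\Phi|\le\|\nabla_y\Phi\|_1$, we get $\partial_tF\ge1-3c_0$, a contradiction.

Now let $t<2S$. Let $j$ be the largest positive level for which $t$ is in phases 2–8 of a block, and let $j=0$ if there is none. Then $m_i'=0$ for $i\le j$, and $\psi_i=s_i$ for $i>j$. Write $\partial_tF=A+B$, where

$$A=-1+\sum_{i>j}m_i'(1-s_i),\qquad B=\partial_t\Phi-\sum_im_i\partial_t\psi_i.$$

We have $1-s_i\le2\delta^2/r_i^2$ and $\sum_{i>j}m_i'=2\sigma'(t)$. Therefore

$$A\le-1+C\delta^2,\qquad\text{and, if }t\ge1,\qquad A\ge1-C\sum_{i>j}s_i.\tag{10}$$

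Expand $\nabla_yF$ by the product rule into $\nabla_y\Phi$ and nonpositive multiples of the vectors $\nabla_ys_i$ and $\nabla_yb_i$. Let $\Gamma$ be the sum of the $\ell_1$-norms of these terms.

The $l$th coordinate of a term is zero or has the sign of $y_l-\gamma_l$, provided that the $l$th side of the corresponding box contains $\gamma_l$. For $\Phi$, that box is $[-\sigma(t-1),\sigma(t-1)]^5$. The proviso can fail only for the fifth coordinate of the level-$j$ box in phases 7–8. The coordinate in question is

$$E=-m_j\omega(1-s_j)\,\partial_{y_5}b_j,\qquad|E|\le C\delta^2/r_j.$$

Call the point *exceptional* if this term is present, $E>0$ and $y_5<\gamma_5$. At other points there is no cancellation between terms. Hence

$$4\delta\sum_{i>j}\sqrt{s_i}\ \le\ \Gamma\ \le\ 3c_0+\begin{cases}C\delta^2/r_j&\text{at exceptional points},\\0&\text{otherwise}.\end{cases}\tag{11}$$

The left inequality uses $m_i\|\nabla_ys_i\|\ge4\delta\sqrt{s_i}$.

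All speeds are bounded, so $|B-B_\omega|\le C\Gamma$. Here $B_\omega=-m_j\omega'(1-s_j)b_j$ in phase 8, and $B_\omega=0$ otherwise. We have $B_\omega\ge0$. Moreover $B_\omega=0$ for $\delta\le1$, because in phase 8 the path is far from the plate.

At an exceptional point, $\Phi$ vanishes locally, all the boxes $K$ are at rest, and $\gamma$ is at rest or moving away from $y$. So $B\ge0$ there. In every case, $B\ge-Cc_0$.

Choose a small constant $\delta_0$, and then $c_0$ much smaller than $\delta_0$. There are three cases.

- Suppose $\delta\le\delta_0$. Then (10) and (11) give $\partial_tF\le-1+C(\delta_0^2+c_0)\le-1/2$.
- Suppose $\delta>\delta_0$ and $t\le1$. The point is not exceptional, and $\Gamma\ge\|\nabla_y\Phi\|_1\ge\delta_0$. This contradicts (11).
- Suppose $\delta>\delta_0$ and $t>1$. If $\delta\ge r_{j+1}$, then $s_i=0$ for all $i>j$. Otherwise (11) gives $\sum_{i>j}s_i\le c_0/\delta_0+Ch_*^{-1/6}$, since $r_{j+1}/r_j\le2h_*^{-1/6}$ for $j\ge1$. For large $h_*$, we get $A\ge1/2$ and $\partial_tF\ge1/4$.

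Each case contradicts $\|\nabla F\|<c_0$. ∎

### D.3 Unpredictability in dimension six

Each block of level $J$ gives a checkpoint $\tau$. Let $t_\tau$ be the start of its third phase. There are $M=S/(8^Jh_J)\ge S/(\log S)^C$ checkpoints, and a block of level $j$ contains at most $h_j$ of them.

Let $\mathcal F_\tau$ consist of all variables of the blocks that end before $t_\tau$, and the variables $X$ of the blocks containing $t_\tau$.

For $t\le t_\tau$, put $F^\tau=F$. For $t>t_\tau$, define $F^\tau$ by (9) with the following change: replace $\psi_j$ by $\omega b_j$ if $t$ is in the level-$j$ block containing $t_\tau$, and by $0$ otherwise. This function is determined by $\mathcal F_\tau$.

**Lemma D.3.** *For large $S$, these checkpoints satisfy (7) with $W=\mathcal O(J\log S)$.*

*Proof.* We first record three estimates for blocks of level $j$. Write $h=h_j$.

**(a)** Given the earlier steps $X$, the center of a block has density at most $h^{-5}$. Indeed, folding is at most two-to-one in each coordinate on the range of one step.

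**(b)** Given its center, the exit of a block has density at most $2/(\rho_j^4h)$. By (8), the exit lies in a given ball of radius $2r_j$ with probability at most $C/h$.

**(c)** Consider the $k$th sibling after the level-$j$ block containing $t_\tau$, where $k\ge0$. Under $\mathbb P_\tau$, its center lies in a given cube of side $8h$ with probability at most $C/(k+1)$.

To prove (c), let $k\ge1$. In each coordinate, the sum of $k$ steps has a unimodal density bounded by $C/(h\sqrt k)$. After folding, the density is at most $C/(h\sqrt k)+C/R_{j-1}$. The probability is thus at most $C(k^{-1/2}+h/R_{j-1})^5$. This is at most $C/k$, by (8) and $k\le h_{j-1}/h$.

Now fix $p=(t,y)$. For a checkpoint with $t_\tau<t$, let $B$ be the smallest block containing both times. Take the root if $t\ge2S$. Let $i$ be the level of $B$. The time $t$ and the level $i$ determine $B$, so it suffices to show that each $i$ contributes $\mathcal O(\log S)$ to the sum in (7). For $i=J$ there is only one checkpoint. Assume $i<J$.

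*Case 1: $t$ is in phase 3 of $B$.* Then $t$ lies in the $k$th child $B'$ after the child containing $t_\tau$, for some $k\ge1$. Put $h=h_{i+1}$, and let $B''$ be the child preceding $B'$.

If $F(p)\ne F^\tau(p)$, then $y$ is in the support of some $\psi_j$ with $j>i$. This requires the center of $B''$ to be within $\ell_\infty$-distance $4h$ of $y$. By (c), that has probability at most $C/k$.

Condition further on the steps $X$ of the children up to $B''$. The remaining probability is at most $C/h$, for the following reasons.

- In phases 2–8 of $B'$, the supports lie in the translate, by the center of $B'$, of a set of volume $Ch^4$ that is independent of that center. Apply (a).
- In phase 1 with $\lambda\ge1/2$, the center of $B'$ must lie in a ball of radius $2r_{i+1}$ determined by the exit of $B''$. Apply (a).
- In phase 1 with $\lambda<1/2$, the exit of $B''$ must lie in such a ball determined by the center of $B'$. Apply (b). The variables $U,Z$ of $B''$ are outside $\mathcal F_\tau$, even if $B''$ contains $t_\tau$.

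Each child contains at most $h$ checkpoints. The total is at most $\sum_kh\cdot C/(hk)=\mathcal O(\log S)$.

*Case 2: $t$ is in phases 4–8 of $B$, or $t\ge2S$.* For $i\ge1$, the difference at level $i$ vanishes before phase 7, and equals $s_i(1-\omega b_i)$ afterwards. It can be nonzero only when $\gamma_5-c_5>r_i$. In that case $\gamma_5$ is affine in $Z$, with slope $-1$. So $(\rho_iU,Z)$ must lie in a given set of volume $Cr_i^5$, which has probability at most $C/h_i$.

A difference at a level above $i$ requires $\|y-\gamma(t)\|\le r_{i+1}=\sqrt{h_i}$. In phases 5–8, and in phase 4 with $\lambda\ge1/2$, the variable $U$ enters $\gamma$ with coefficient at least $R_i/2$. The probability is then at most $C(\sqrt{h_i}/R_i)^4\le C/h_i$. Summed over the at most $h_i$ checkpoints in $B$, these contributions are $\mathcal O(1)$.

There remain phase 4 with $\lambda<1/2$, and the times $t\ge2S$. Here the exit of the last child of $B$ must lie in a ball of radius $2r_{i+1}$ that depends at most on the variable $U$ of $B$. Suppose that this child is the $k$th after the one containing $t_\tau$. By (b) and (c), the probability is at most

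$$\frac{C}{h_{i+1}(k+1)}.\tag{12}$$

The sum over checkpoints is again $\mathcal O(\log S)$. This proves the first part of (7).

Finally, Lemma D.2 and (12) with $i=0$ give $\mathbb P_\tau(\|\nabla F(p)\|<c_0)\le C/h_1\le0.1$. ∎

### D.4 The objective in the plane

Now let $y\in\mathbb R$, $S=4^k$ and $r=2^k$. Use (9) with $J=0$. Thus $m_1=2\sigma(t)+33S$ and $\psi_1=\chi_{\{\gamma(t)\},r}$.

For $0\le l<k$, place knots in $[S,2S]$ at spacing $2^lr$. Let $\gamma^{(l)}$ be $0$ at $S$, and independent and uniform on $[0,2^lr]$ at the other knots. Interpolate between knots using $\lambda$, and extend by constants outside $[S,2S]$. Put

$$\gamma=\frac1k\sum_{l<k}\gamma^{(l)}.$$

Then $|\gamma|\le S/2$, $|\gamma'|\le C$ and $|\gamma''|\le C/r$. So the smoothness and gap bounds still hold. The proof of Lemma D.2 also applies, with $j=0$ throughout.

For $1\le\tau\le M=r/2$, let $t_\tau=S+\tau r$. Let $\mathcal F_\tau$ contain the value of each $\gamma^{(l)}$ at its knots strictly before $t_\tau+2^lr$. These values determine $\gamma$ up to time $t_\tau$. Obtain $F^\tau$ from $F$ by replacing $\psi_1$ with $0$ for $t>t_\tau$.

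Put $t'=\min(t,2S)$ and $u=(t'-t_\tau)/r$. If $u\ge2$, choose $l$ with $2^{l+1}\le u<2^{l+2}$. The values at both knots of $\gamma^{(l)}$ around $t'$ are outside $\mathcal F_\tau$, and one of them has weight at least $1/2$. Hence

$$\mathbb P_\tau\big(|y-\gamma(t)|\le r\big)\le4k/2^l\le16k/u.$$

Summing over $\tau$ gives the first part of (7) with $W=\mathcal O(k^2)$. For $t\ge2S$ we have $u\ge r/2$, which gives the second part when $S$ is large.

### Proof of Theorem 3.7

For $d=1$, choose an index $I$ and a sign $s$ uniformly, and put

$$f_i(x)=\frac L2x^2-\mathbf 1\{i=I\}\,ns\sqrt{2L\triangle_f}\,x.$$

The gap is $\triangle_f$. Since $T\ge1$ implies $\epsilon\le L\triangle_f$, no point is $\epsilon$-accurate for both signs. Until index $I$ is queried, the answers do not depend on $s$. With at most $n/4$ calls, the success probability is therefore at most $5/8$. So $C_d(n,T)\ge n/4$ for all $d$.

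This also proves the other two bounds when $T$ is at most a fixed power of $\log(2nT)$, or at most a constant. Otherwise, choose a large power of four $S=\tilde\Theta(T)$ with $T\ge S(\log(nS))^{C'}$, and apply Lemma D.1. Section D.4 gives $M=\sqrt S/2$ in dimension two. Sections D.2 and D.3 give $M=\tilde\Omega(S)$ in dimension six. ∎
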